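# Root-n semi-supervised linear extremile regression with exponentially many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Yu and Wang (2025) proved a $\sqrt n$ normal limit for semi-supervised linear extremile regression with $n$ labeled observations, $N$ unlabeled observations and a fixed number $p$ of covariates. We let $p$ grow, using the requirement that the fitted quantile curves remain in a compact family of increasing curves over a cube of covariate values. A corrected estimator has their limit, with the same variance, for every $p=o(n)$, also under misspecification when the score is smooth. The order $n$ cannot be improved in general. For a correct model, an equation in the quantile basis decides whether one can go further. With the logistic basis and $n^{1+\epsilon}\le p\le\exp(n^{1-\epsilon})$, the minimax rate is $n^{-1/2}+\sqrt{\log p/(n+N)}$, and normal confidence intervals are valid once $N\gg n\log p$. With the cubic or Gaussian basis, no amount of unlabeled data restores the $\sqrt n$ rate for a tail extremile when $p/n\to\infty$.

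## 1. Introduction

Work in insurance, finance and environmental science often asks how the tail of a response changes with covariates. Extremiles (Daouia et al., 2019, 2022) describe a tail by a weighted average of the conditional quantiles $q_u(x)$:
$$\xi_\tau(x)=\int_0^1q_u(x)J_\tau(u)\,du.$$
Here $J_\tau(u)=ru^{r-1}$ with $r=\log(1/2)/\log\tau$ for $\tau\ge1/2$, and $J_\tau(u)=J_{1-\tau}(1-u)$ for $\tau<1/2$.

Jiang, Yu and Wang (2025), JYW henceforth, obtain a linear extremile from the quantile model of Frumento and Bottai (2016). Their Theorems 2.2 and 3.2 give $\sqrt n$ normal limits without and with unlabeled data, the latter building on Song et al. (2024). The dimension is fixed, and unlabeled data reduce the variance only if the model is wrong.

Xu et al. (2025) give semi-supervised efficiency theory for parameters of fixed dimension. Chetverikov et al. (2022) debias regressions for weighted averages of quantiles, and Sun and Wang (2024) study high-dimensional extremile estimation. For inference in growing dimension, Lin et al. (2024) treat smooth Z-estimators when $p^{3/2}\ll n$, and Chang and Kuchibhotla (2026) treat least squares when $p\log^2n=o(n)$. Those two papers do not need the condition on the covariate domain that we exploit.

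We make three contributions, stated here for covariates in a cube.

(i) The conclusion of Theorem 3.2 of JYW is extended from fixed $p$ to $p=o(n)$. The number of auxiliary features may also be $o(n)$.

(ii) For a correct model and suitable bases, $\sqrt n$ inference is extended to exponentially many covariates. Order $n\log p$ unlabeled observations are necessary and sufficient for the $\sqrt n$ rate.

(iii) We characterize the regular bases for which (ii) is possible and prove matching lower bounds.

Several ingredients are borrowed. Non-crossing constraints on a cube come from Bondell et al. (2010), and Szendrei et al. (2024) interpret them as shrinkage. The second-order correction follows Robins et al. (2008), with independent blocks as in Koltchinskii and Li (2023). Cancelling bias by complex randomization goes back to Stefanski (1989). The balancing weights adapt Javanmard and Montanari (2014) and Athey et al. (2018). Higher-order orthogonality is studied by Bonhomme et al. (2024) and by Mackey et al. (2018), who found a Gaussian obstruction in partially linear models. The lower bounds use sparse mixtures, as in Cai and Guo (2017) and Collier et al. (2017).

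Section 2 sets out the model and a preliminary estimator. Section 3 contains the main results, Section 4 applies them to specific bases, and Section 5 concludes. Proofs are in the Appendix.

## 2. Linear extremile regression on a domain and a preliminary estimator

### 2.1. The model and the target parameter

Let $Y\in\mathbb R$ and $X\in\mathbb R^p$, and fix a basis $b:(0,1)\to\mathbb R^q$. Write $Q_\eta=\eta^\top b$, and let $P_\eta$ be the law of $Q_\eta(U)$ for $U$ uniform on $(0,1)$. With $\rho_u(t)=t\{u-1(t<0)\}$, the integrated loss and its score are
$$L(y,\eta)=\int_0^1\{\rho_u(y-Q_\eta(u))-\rho_u(y)\}du,\qquad \psi(y,\eta)=\int_0^1b(u)\{1(y<Q_\eta(u))-u\}du.$$
As in JYW, $\alpha^*$ minimizes $EL(Y,\alpha^\top X)$ over $p\times q$ matrices, and the target is
$$\beta_\tau^*=\alpha^*\bar b_\tau,\qquad \bar b_\tau=\int_0^1b(u)J_\tau(u)\,du.$$
The model is *correct* if $Y\mid X\sim P_{\alpha^{*\top}X}$, with increasing curves $Q_{\alpha^{*\top}X}$. In that case $\xi_\tau(X)=X^\top\beta^*_\tau$.

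We identify a $p\times q$ matrix with its vectorization. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

### 2.2. Estimation method

Let $\mathcal X\subset\mathbb R^p$ be a known compact domain and $K\subset\mathbb R^q$ a known compact convex set. From a block $I_0$ of $n_0$ labeled observations compute
$$\tilde\alpha\in\arg\min_{\alpha\in\Theta}\sum_{i\in I_0}L(Y_i,\alpha^\top X_i),\qquad \Theta=\{\alpha:\alpha^\top x\in K\text{ for all }x\in\mathcal X\}.$$

Put $\|\theta\|_{\mathcal X}=\sup_{x\in\mathcal X}|x^\top\theta|$, with dual norm $\|\cdot\|_*$. Let $w$ be a number such that, for independent random signs $\varepsilon_i$,
$$E\Big\|\sum_i\varepsilon_it_ix_i\Big\|_*\le w\Big(\sum_it_i^2\Big)^{1/2}\quad\text{for all }x_i\in\mathcal X,\ t_i\in\mathbb R.\tag{2.1}$$
John's theorem allows $w=\sqrt p$ for any domain. On *the cube* $\mathcal X=\{1\}\times[-1,1]^{p-1}$ the two norms are $\ell_1$ and $\ell_\infty$, and we take $w=\sqrt{2\log(2p)}$.

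### 2.3. Large sample properties

The objects $b,\tau,K$ and the constants in the conditions are fixed. Everything else may vary with $n$, so the results are uniform over laws obeying the conditions.

**C1.** The components of $b$ are linearly independent and continuously differentiable, their span contains the constants, and $\int|b|^j<\infty$ for all $j$. Also $Q_\eta'>0$ on $(0,1)$ for every $\eta\in K$.

**C2.** $X\in\mathcal X$ almost surely and $\alpha^*\in\Theta$.

**C3.** $\Sigma_X=EXX^\top$ is nonsingular, and $E|\theta^\top X|^j\le(\kappa j\,\theta^\top\Sigma_X\theta)^{j/2}$ for all $\theta$ and $j\ge2$.

**Remark 2.1.** C2 is a uniform form of the compactness and monotonicity requirements of JYW. On the cube it bounds the $\ell_1$ norms of the columns of $\alpha^*$, and this is how we use it. Every coefficient may be nonzero, and no sparsity of an inverse covariance or inverse Hessian is assumed.

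**Proposition 2.1.** *Assume C1–C3, and either that the model is correct or that C4 below holds. Then*
$$E|\Sigma_X^{1/2}(\tilde\alpha-\alpha^*)|^2\le Cw/\sqrt{n_0}.$$

On the cube this bound is at best of order $\sqrt{\log p/n}$. That is too large for ordinary one-step debiasing to give a normal limit.

## 3. Semi-supervised learning

### 3.1. Data representation

We observe $n$ independent copies of $(X,Y)$ and, independently, $N\ge0$ copies of $X$ indexed by $\mathcal M$. A bar with a subscript denotes an average over that index set. Put $\tilde\eta_i=\tilde\alpha^\top X_i$.

### 3.2. Fewer covariates than labels

Let $Z\in\mathbb R^d$ be a function of $X$ with first coordinate one.

**C4.** There are an open convex set $K'\supset K$ and a function $\psi^\circ$ such that $\psi^\circ$, its first two $\eta$-derivatives and the Lipschitz constant in $\eta$ of the second are bounded on $\mathbb R\times K'$. One of the following holds:

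- (i) $\psi^\circ=\psi$;
- (ii) the model is correct, and $\psi^\circ(y,\eta)=\psi(y,\eta)$ for $y\in Q_\eta((0,1))$.

Moreover $H=E\{\nabla_\eta\psi(Y,\alpha^{*\top}X)\otimes XX^\top\}\succeq\lambda I_q\otimes\Sigma_X$ for a constant $\lambda>0$.

**C5.** $\Sigma_Z=EZZ^\top$ is nonsingular, and $E(\gamma^\top Z)^4\le\kappa(\gamma^\top\Sigma_Z\gamma)^2$ for all $\gamma$.

**Remark 3.1.** Case (i) allows misspecification and needs no moment of $Y$. Case (ii) covers polynomial bases, whose score has kinks at the ends of the support.

Split the labeled sample into blocks $I_0,\dots,I_5$ of size
$$m=\Big\lceil n\max\big\{((p+d)/n)^{1/3},\,1/\log n\big\}\Big\rceil$$
and a remainder $I$ of size $n_1$. Define
$$S_i=\psi^\circ(Y_i,\tilde\eta_i)\otimes X_i,\qquad H_i=\nabla\psi^\circ(Y_i,\tilde\eta_i)\otimes X_iX_i^\top,$$
$$G_i[D,D']=\nabla^2\psi^\circ(Y_i,\tilde\eta_i)[D^\top X_i,D'^\top X_i]\otimes X_i.$$
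Draw independent multipliers $\zeta_i=2e^{\mathrm i\vartheta_i}$, where $\vartheta_i$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Thus $E\zeta_i=1$ and $E\zeta_i^j=0$ for $j\ge2$. Set
$$W_l=\operatorname{Re}\Big\{\Big(\frac1m\sum_{i\in I_l}\zeta_iH_i\Big)^{-1}\Big\}\quad(l=1,2,3),\qquad D_2=-W_2\bar S_{I_4},\qquad D_3=-W_3\bar S_{I_5},$$
and $\hat\Gamma=(\sum_{I_4}S_iZ_i^\top)(\sum_{I_4}Z_iZ_i^\top)^{-1}$. An inverse that does not exist is replaced by zero. The estimator is $\hat\beta_\tau=\hat\alpha\bar b_\tau$, where
$$\hat\alpha=\tilde\alpha-W_1\Big\{\bar S_I+\hat\Gamma(\bar Z_{I\cup\mathcal M}-\bar Z_I)+\tfrac12\bar G_I[D_2,D_3]\Big\}.\tag{3.1}$$

Let $S^*=\psi(Y,\alpha^{*\top}X)\otimes X$ and $\Gamma=E(S^*Z^\top)\Sigma_Z^{-1}$. For a contrast $a\in\mathbb R^p$, put $e=\bar b_\tau\otimes a$. The variance in Theorem 3.2 of JYW, in the form given in their Section 3.5, is
$$\sigma_n^2=e^\top H^{-1}\Big\{\operatorname{Var}(S^*-\Gamma Z)+\frac n{n+N}\operatorname{Var}(\Gamma Z)\Big\}H^{-1}e.$$

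**Theorem 3.1.** *Assume C1–C5, $p+d=o(n)$ and $w\le n^{1/7}$; on the cube the last condition holds for all large $n$. If $a^\top\Sigma_X^{-1}a=1$ and $\liminf\sigma_n>0$, then for any sequence $N$,*
$$\sqrt n\,a^\top(\hat\beta_\tau-\beta_\tau^*)/\sigma_n\xrightarrow{L}\mathrm N(0,1).$$

### 3.3. More covariates than labels

Now suppose that the model is correct. We seek a transformation of $Y$ whose mean is linear in $\eta$ to high order.

Say that $b$ has *order* $k\ge1$ if there is a measurable family of functions $T_\eta:\mathbb R\to\mathbb R$, $\eta\in K$, with uniformly bounded derivatives of orders $1,\dots,k+1$, such that
$$\int_0^1T_\eta(Q_\eta)=0,\qquad\int_0^1T_\eta'(Q_\eta)\,b=\bar b_\tau,\qquad\int_0^1T_\eta^{(j)}(Q_\eta)\,b^{\otimes j}=0\quad(2\le j\le k).\tag{3.2}$$

For $c\in\mathbb R^q$ put $A_c(u)=\int_0^uc^\top b$. Call $c$ *confounded at* $\eta$ if, for some symmetric matrix $B$,
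$$A_c(1)=0\qquad\text{and}\qquad Q_\eta'(u)A_c(u)=b(u)^\top Bb(u)\quad\text{on }(0,1).\tag{3.3}$$
Informally, a small move in direction $c$ then looks like a change in the covariance of a small random perturbation of $\eta$.

**Proposition 3.1.** *Under C1, $b$ has order one. It has order two if no $\eta\in K$ has a nonzero confounded direction.*

Take $n_0=\lfloor n/2\rfloor$. Let $I$ hold the other $n_1$ labeled observations, and put $M=n_1+N$. Choose weights $(\hat\omega_i)_{i\in I\cup\mathcal M}$ minimizing the strictly convex function
$$\frac1M\sum_i\omega_i^4+\frac{\sqrt M}{w}\Big\|\frac1M\sum_i\omega_iX_i-a\Big\|_*.\tag{3.4}$$
With $T_i=T_{\tilde\eta_i}(Y_i)$, estimate $a^\top\beta^*_\tau$ by
$$\check\beta_\tau(a)=a^\top\tilde\alpha\bar b_\tau+\frac1{n_1}\sum_{i\in I}\hat\omega_iT_i.$$
Let $\mathcal F$ be generated by the block $I_0$ and all covariates, and put $\check\sigma_n^2=n_1^{-1}\sum_I\hat\omega_i^2\operatorname{Var}(T_i\mid\mathcal F)$.

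**Theorem 3.2.** *Assume C1–C3, a correct model, a basis of order $k$ and $w=o(\sqrt n)$. Let $\|a\|_*=1$ and $a^\top\Sigma_X^{-1}a=O(1)$. Then*
$$\check\beta_\tau(a)-a^\top\beta^*_\tau=\frac{\check\sigma_n}{\sqrt{n_1}}\,\mathcal Z_n+O_p\Big\{\frac w{\sqrt{n+N}}+\Big(\frac w{\sqrt n}\Big)^{(k+1)/2}\Big\},$$
*where $\mathcal Z_n\xrightarrow{L}\mathrm N(0,1)$ and $\check\sigma_n+\check\sigma_n^{-1}=O_p(1)$. On the cube, the remainder is $o_p(n^{-1/2})$ if*
$$\log p=o\big(n^{(k-1)/(k+1)}\big)\qquad\text{and}\qquad N/(n\log p)\to\infty.$$

### 3.4. Lower bounds

Let $\mathcal X$ be the cube. Let $\mathcal P$ consist of the correct models with $\alpha^*\in\Theta$, independent coordinates of $X$, and $\Sigma_X\succeq I_p/50$. By Hoeffding's lemma these laws obey C3 with an absolute constant.

The target is the first coordinate $\beta^*_{\tau,1}$. We call $r_n$ a *lower bound* if, for some $c_0>0$,
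$$\liminf_n\ \inf_{\hat\beta}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P(|\hat\beta-\beta^*_{\tau,1}|\ge c_0r_n)\ge1/4.$$
It is the *minimax rate* if, in addition, some estimator has error $O_p(r_n)$ uniformly over $\mathcal P$.

**C6.** There are an interior point $\eta_0$ of $K$ and a subspace $V\subset\mathbb R^q$ such that $\chi^2(P_{\eta_0+t},P_{\eta_0+t'})\le C|t-t'|^2$ for $t,t'\in V$ near zero. There the map $t\mapsto\Lambda_t=dP_{\eta_0+t}/dP_{\eta_0}$ is four times continuously differentiable into $L^2(P_{\eta_0})$.

**Theorem 3.3.** *Assume C1, C6, $p/n\to\infty$ and $\log p=o(n)$.*

*(a) If $\bar b_\tau^\top z\ne0$ for some $z\in V$, then $n^{-1/2}+\sqrt{\log(p/n)/(n+N)}$ is a lower bound.*

*(b) Suppose (3.3) holds at $\eta_0$ with $c\in V$, $\operatorname{range}(B)\subset V$ and $\bar b_\tau^\top c\ne0$. If $\log p=o(n^{1/3})$, then $\sqrt{\log(p/n)/n}$ is a lower bound for every $N$.*

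*(c) Let $b(u)=(1,\log\{u/(1-u)\})^\top$ and $\tau\ne1/2$. Enlarge $\mathcal P$ to include the misspecified laws obeying C2–C4, with $\kappa$ large and $\lambda$ small. Then $\sqrt{\log(p/n)/n}$ is a lower bound for every $N$.*

**Remark 3.2.** In (b) and (c) one may make all but $\min(p,n^2)$ covariates irrelevant. So $\sqrt n$ consistency is impossible there whenever $p/n\to\infty$. Together with Section 4, this shows that the order $n$ in Theorem 3.1 is optimal in both cases of C4. Part (c) also shows that Theorem 3.2 needs a correct model.

### 3.5. Comparison between supervised and semi-supervised learning

For fixed $p$, unlabeled data do not change the JYW variance of a correct model. For large $p$ they can decide whether the $\sqrt n$ rate is attainable.

**Corollary 3.1.** *Let $p\ge n^{1+\epsilon}$ and $\log p=o(n^{1/3})$. Suppose that C1, and C6 with $V=\mathbb R^q$, hold around each point of an open set $\mathcal O$. The following are equivalent.*

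*(a) For every $\tau$ and every compact convex $K\subset\mathcal O$, some estimator of $\beta^*_{\tau,1}$ is $\sqrt n$-consistent uniformly over $\mathcal P$.*

*(b) No $\eta\in\mathcal O$ has a nonzero confounded direction, and $n\log p=O(N)$.*

### 3.6. Estimation of variance

**Proposition 3.2.** *Put $\hat v=W_1^\top e$. In Theorems 3.1 and 3.2 respectively, $\sigma_n^2$ and $\check\sigma_n^2$ are consistently estimated by*
$$\frac1{n_1}\sum_I\Big[\{\hat v^\top(S_i-\hat\Gamma Z_i)\}^2+\frac n{n+N}(\hat v^\top\hat\Gamma Z_i)^2\Big]\qquad\text{and}\qquad\frac1{n_1}\sum_I\hat\omega_i^2T_i^2.$$

## 4. Examples

A *polynomial basis* of degree $D$ spans the polynomials of degree at most $D$. For it we require $Q_\eta'>0$ on $[0,1]$ for $\eta\in K$. The numerical work of JYW uses degree three. A *location–scale basis* is $b=(1,F^{-1})^\top$, where $F$ has all moments and a positive continuous density $f$ on $\mathbb R$. Throughout this section $K$ has nonempty interior.

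**Proposition 4.1.**

*(a) The Gaussian and logistic bases have the smoothness in C4(i), and satisfy C6 with $V=\mathbb R^2$. Polynomial bases admit a function $\psi^\circ$ as in C4(ii).*

*(b) For $\tau\ne1/2$, Theorem 3.3(b) applies to the Gaussian basis and to polynomial bases of degree at least three.*

*(c) Every non-Gaussian location–scale basis has order two.*

*(d) The logistic basis has every order.*

**Corollary 4.1.** *Fix $\epsilon>0$ and let $p\ge n^{1+\epsilon}$. The minimax rates over $\mathcal P$ are as follows.*

| Basis | Range | Minimax rate |
|---|---|---|
| Logistic, any $\tau$ | $\log p\le n^{1-\epsilon}$ | $n^{-1/2}+\sqrt{\log p/(n+N)}$ |
| Gaussian, or polynomial of degree $\ge3$, with $\tau\ne1/2$ | $\log p=o(n^{1/3})$ | $\sqrt{\log p/n}$ |

## 5. Conclusion

On a cube, the normal limit of JYW can be retained for all $p=o(n)$. Beyond order $n$, the attainable rate depends on the basis, on correct specification and on the unlabeled sample size.

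The price is a known bounded domain, condition C2 on that whole domain, and a smoother score than JYW assume. Theorem 3.1 does not cover misspecified polynomial models. We have not determined the exact rate between $p\asymp n$ and $p=n^{1+\epsilon}$, or the smallest variance attainable in Theorem 3.2.

## Appendix. Proof of theorems

The estimators are equivariant under invertible linear maps of $X$ and $Z$. In the upper bounds we therefore take $\Sigma_X=I_p$ and $\Sigma_Z=I_d$. By C3 and Hölder's inequality, fixed $p\times q$ matrices satisfy
$$E\prod_{l=1}^j|B_l^\top X|\le C_j\prod_{l=1}^j|B_l|.\tag{A.1}$$
Write $\Delta=\alpha^*-\tilde\alpha$.

**Proof of Proposition 2.1.** Let $\mathcal R(\alpha)=EL(Y,\alpha^\top X)$. The function $\rho_u$ is 1-Lipschitz, and $\|(\alpha-\alpha^*)b(u)\|_{\mathcal X}\le C|b(u)|$ on $\Theta$. Consider the centered empirical mean of
$$\rho_u(Y-X^\top\alpha b(u))-\rho_u(Y-X^\top\alpha^*b(u)).$$
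Symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and (2.1) bound its expected absolute supremum over $\Theta$ by $C|b(u)|w/\sqrt{n_0}$. Integrating in $u$ gives $E\mathcal R(\tilde\alpha)-\mathcal R(\alpha^*)\le Cw/\sqrt{n_0}$. It remains to show
$$\mathcal R(\alpha)-\mathcal R(\alpha^*)\ge C^{-1}|\alpha-\alpha^*|^2\quad\text{on }\Theta.\tag{A.2}$$

Under C4(i), (A.1) shows that the Hessian of $\mathcal R$ is Lipschitz on $\Theta$. So (A.2) holds within a fixed distance of $\alpha^*$. Convexity extends it to $\Theta$, whose diameter is at most that of $K$.

For a correct model, let $F_\eta$ be the distribution function of $P_\eta$. Under $P_\eta$, the excess loss of $\eta'$ is
$$\int_0^1\int_{Q_\eta(u)}^{Q_{\eta'}(u)}\{F_\eta(y)-u\}\,dy\,du,$$
and each inner integral is nonnegative. Choose $\epsilon$ with $\int_{2\epsilon}^{1-2\epsilon}bb^\top\succ0$. On $[\epsilon,1-\epsilon]$, both $Q_\eta$ and $Q_\eta'$ are bounded uniformly over $K$. Hence $|F_\eta(y)-u|\ge\min\{\epsilon,|y-Q_\eta(u)|/C\}$ for $u\in[2\epsilon,1-2\epsilon]$. The excess loss is therefore at least $C^{-1}|\eta'-\eta|^2$. Averaging over $X$ gives (A.2). ∎

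**Lemma A.1.** *Let $H_i=B_i\otimes X_iX_i^\top$, $i\le m$, be i.i.d., with $\|B_i\|\le C$ and $X_i$ isotropic and obeying C3. Suppose that $\tilde H=EH_i$ has a bounded inverse and $p=o(m)$. Then $W=\operatorname{Re}\{(m^{-1}\sum\zeta_iH_i)^{-1}\}$ satisfies*
$$\|W-\tilde H^{-1}\|=o_p(1),\qquad x^\top(W-\tilde H^{-1})y=O_p(m^{-1/2}),$$
*the latter for any deterministic sequences of unit vectors $x,y$.*

*Proof.* A net argument gives $P\{|X|^2>C(p+t)\}\le e^{-t}$. Choose $\epsilon_m\to0$ with $\epsilon_mm/(p+\log m)\to\infty$, and replace $H_i$ by $H_i1(|X_i|^2\le\epsilon_mm)$. This changes the sample with probability $o(1)$ and changes $\tilde H$ by $o(m^{-1})$ in operator norm. We work with the truncated matrices and their mean.

Put $E_j=\zeta_j(H_j-\tilde H)/m$ and $\Xi_j=\sum_{i\le j}E_i$. Then $\|E_j\|=O(\epsilon_m)$. Bilinear forms in $H_i$ are uniformly subexponential, so Bernstein's inequality on nets of size $9^{pq}$ gives $E\|\Xi_m\|\le C\sqrt{p/m}$. By Doob's inequality, $\max_j\|\Xi_j\|=o_p(1)$.

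Stop at the first $j$ with $\|\Xi_j\|>1/(2\|\tilde H^{-1}\|)$. Up to and including that time, $R_j=(\tilde H+\Xi_j)^{-1}$ is bounded and
$$R_j-R_{j-1}=\sum_{l\ge1}R_{j-1}(-E_jR_{j-1})^l=-R_{j-1}(E_j-E_jR_jE_j)R_{j-1}.$$
Each term of the series has conditional mean zero. For $l=1$ this is because $EH_j=\tilde H$, and for $l\ge2$ because $E\zeta_j^l=0$. The stopped sequence is therefore a martingale.

Regard $x'=R_{j-1}^\top x$ and $y'=R_{j-1}y$ as $p\times q$ matrices. The truncation gives $|E_jy'|\le Cm^{-1/2}(1+|y'^\top X_j|)$, and likewise for $E_j^\top x'$. Consequently
$$|x^\top(R_j-R_{j-1})y|\le Cm^{-1}(1+|x'^\top X_j|)(1+|y'^\top X_j|).$$
By (A.1), each increment has second moment at most $C/m^2$. Thus $x^\top(R_m-\tilde H^{-1})y=O_p(m^{-1/2})$.

Finally, $m^{-1}\sum\zeta_iH_i=\tilde H+\Xi_m+(\bar\zeta-1)\tilde H$, where the average $\bar\zeta$ is $1+O_p(m^{-1/2})$. Both claims follow. ∎

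**Proof of Theorem 3.1.** Put $\delta=n^{-0.17}$. By Proposition 2.1, $|\Delta|\le\delta$ with probability tending to one. Condition on any block $I_0$ for which this holds.

*Population expansion.* Let $\mu,\tilde H,G$ be the means of $S_i,H_i,G_i$. In both cases of C4, $\psi^\circ$ and its first derivative agree almost surely with those of $\psi$ at $(Y,\alpha^{*\top}X)$. Since $ES^*=0$, Taylor's theorem and (A.1) give
$$0=\mu+\tilde H\Delta+\tfrac12G[\Delta,\Delta]+O(\delta^3),\qquad\|\tilde H-H\|=O(\delta),$$
and $G$ is a uniformly bounded bilinear map. Set $D=-\tilde H^{-1}\mu=\Delta+O(\delta^2)$, $\tilde v=\tilde H^{-\top}e$ and $v=H^{-1}e$. By (3.1),
$$\begin{aligned}e^\top(\hat\alpha-\alpha^*)={}&-\hat v^\top\{\bar S_I-\mu+\hat\Gamma(\bar Z_{I\cup\mathcal M}-\bar Z_I)\}-(\hat v-\tilde v)^\top\mu\\&-\tfrac12\{\hat v^\top\bar G_I[D_2,D_3]-\tilde v^\top G[D,D]\}+O(\delta^3).\end{aligned}\tag{A.3}$$

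*Remainders.* We have $\operatorname{Var}(S_i)\preceq CI$ and
$$D_2-D=-W_2(\bar S_{I_4}-\mu)-(W_2-\tilde H^{-1})\mu,$$
with a similar identity for $D_3$. Lemma A.1 yields
$$|\hat v-v|=o_p(1),\qquad |D_2|+|D_3|=O_p(\delta+\sqrt{p/m}).$$
It also shows that each of the independent vectors $\hat v-\tilde v$, $D_2-D$, $D_3-D$ has inner product $O_p(m^{-1/2})$ with any unit vector independent of it. Apply this to $(\hat v-\tilde v)^\top\mu$ and to each term of
$$\hat v^\top G[D_2,D_3]-\tilde v^\top G[D,D]=(\hat v-\tilde v)^\top G[D_2,D_3]+\tilde v^\top G[D_2-D,D_3]+\tilde v^\top G[D,D_3-D].$$
All four terms are $O_p(\delta/\sqrt m+\sqrt p/m)$, which is $o_p(n^{-1/2})$ by the choice of $m$.

Given the small blocks and the multipliers, $\hat v^\top(\bar G_I-G)[D_2,D_3]$ is centered. Its variance is at most $C|\hat v|^2|D_2|^2|D_3|^2/n_1=o_p(n^{-1})$. Also $\delta^3=o(n^{-1/2})$.

*Leading term.* Put
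$$\phi_i=\hat v^\top S_i,\qquad\phi_i^*=v^\top S_i^*,\qquad\hat\gamma=\hat\Gamma^\top\hat v,\qquad\gamma=\Gamma^\top v.$$
For $i\in I\cup I_4$, (A.1) gives $E\{(\phi_i-\phi_i^*)^2\mid\hat v\}=o_p(1)$.

Under C5 and $d=o(m)$, the matrix $m^{-1}\sum_{I_4}Z_iZ_i^\top$ exceeds $I_d/2$ with probability tending to one (Oliveira, 2016, Theorem 1.1). Since least squares is a projection, on that event
$$|\hat\gamma-\gamma|\le2\Big\{\frac1m\sum_{I_4}(\phi_i-\phi^*_i)^2\Big\}^{1/2}+2\Big|\frac1m\sum_{I_4}Z_i(\phi_i^*-\gamma^\top Z_i)\Big|.$$
The last average is centered with second moment $O(d/m)$, so $|\hat\gamma-\gamma|=o_p(1)$. Conditional variance bounds now reduce (A.3) to
$$a^\top(\hat\beta_\tau-\beta^*_\tau)=-\frac1{n_1}\sum_I(\phi_i^*-\gamma^\top Z_i)-\frac1{n_1+N}\sum_{I\cup\mathcal M}\gamma^\top Z_i+o_p(n^{-1/2}).$$
Both sums are centered, because $Z$ contains a constant, and they are uncorrelated. Since $n_1/n\to1$, their total variance is $\{\sigma_n^2+o(1)\}/n$. The fourth moments of $\phi_i^*$ and $\gamma^\top Z_i$ are bounded, so Lyapunov's theorem applies. ∎

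**Proof of Proposition 3.1.** Let $\mathcal T$ be the space of smooth functions $T$ with $T''$ compactly supported. Define
$$\mathcal A_\eta T=\Big(\int T'(Q_\eta)b,\ \int T''(Q_\eta)bb^\top\Big)\in\mathcal E=\mathbb R^q\times\operatorname{span}\{b(u)b(u)^\top:0<u<1\}.$$
Suppose $(c,B)\in\mathcal E$ is orthogonal to the range. Taking $T(y)=y$ gives $A_c(1)=0$. Integration by parts then gives, for all $T\in\mathcal T$,
$$\int\{T'(Q_\eta)c^\top b+T''(Q_\eta)b^\top Bb\}=\int T''(Q_\eta)\{b^\top Bb-Q_\eta'A_c\}.\tag{A.4}$$
The left side vanishes and $Q_\eta$ is strictly increasing, so (3.3) holds. By hypothesis $c=0$. Then $b^\top Bb\equiv0$, which forces $B=0$ because $(c,B)\in\mathcal E$. Thus $\mathcal A_\eta$ is onto.

Choose a finite-dimensional subspace of $\mathcal T$ on which $\mathcal A_\eta$ is bijective. By continuity in $\eta$, it remains bijective nearby, with bounded inverse. Cover $K$ by finitely many such neighborhoods, solve $\mathcal A_\eta T=(\bar b_\tau,0)$, and subtract the constant $\int T(Q_\eta)$. This gives order two.

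For order one, drop the second component of $\mathcal A_\eta$. Then (A.4) forces $A_c\equiv0$, so $c=0$ without any hypothesis. ∎

**Proof of Theorem 3.2.** Put $\delta^2=w/\sqrt n$ and $t_i=\Delta^\top X_i$. By Proposition 2.1 and (A.1), the average of $|t_i|^j$ over $I$ or over $I\cup\mathcal M$ is $O_p(\delta^j)$ for each fixed $j$.

*Weights.* The weights $\omega_i^0=a^\top\Sigma_X^{-1}X_i$ have bounded fourth moment and satisfy $E\omega_i^0X_i=a$. By symmetrization and (2.1), they give (3.4) a bounded expectation. Hence
$$\frac1M\sum\hat\omega_i^4=O_p(1),\qquad\Big\|\frac1M\sum\hat\omega_iX_i-a\Big\|_*=O_p(w/\sqrt M).\tag{A.5}$$
The minimizer is unique, so it is equivariant under permutations. Condition on $I_0$ and on the unordered pooled covariates. The pairs $(X_i,\hat\omega_i)$, $i\in I$, are then a simple random sample from the pool. In particular $n_1^{-1}\sum_I\hat\omega_i^4=O_p(1)$.

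*Bias.* We may write $Y_i=Q_{\tilde\eta_i}(U_i)+t_i^\top b(U_i)$, with $U_i$ uniform and independent of $\mathcal F$. Taylor's theorem and (3.2) give
$$E(T_i\mid\mathcal F)=\bar b_\tau^\top t_i+O(|t_i|^{k+1}).$$
By Cauchy–Schwarz, the weighted average of these remainders is $O_p(\delta^{k+1})$. The variance formula for simple random sampling gives
$$\frac1{n_1}\sum_I\hat\omega_i\bar b_\tau^\top t_i=\frac1M\sum_{I\cup\mathcal M}\hat\omega_iX_i^\top\Delta\bar b_\tau+O_p(\delta/\sqrt n).$$
Since $\|\Delta\bar b_\tau\|_{\mathcal X}\le C$, (A.5) shows that the pooled average equals $a^\top\Delta\bar b_\tau+O_p(w/\sqrt M)$. The estimation error is therefore
$$\frac1{n_1}\sum_I\hat\omega_i\{T_i-E(T_i\mid\mathcal F)\}+o_p(n^{-1/2})+O_p(w/\sqrt M+\delta^{k+1}).$$

*Normality.* The functions $T_\eta$ are centered and uniformly Lipschitz, so $E(T_i^4\mid\mathcal F)\le C$. Hence $\check\sigma_n=O_p(1)$.

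Next, $\inf_K\int T_\eta(Q_\eta)^2>0$. Otherwise the Arzelà–Ascoli theorem would give a limit pair $(\eta,T)$ with $T(Q_\eta)\equiv0$ and $\int T'(Q_\eta)b=\bar b_\tau$. This is impossible, since C1 implies $\bar b_\tau\ne0$. It follows that $\operatorname{Var}(T_i\mid\mathcal F)\ge C^{-1}-C|t_i|$.

Because $\|X_i\|_*\le1=\|a\|_*$, (A.5) gives $M^{-1}\sum|\hat\omega_i|\ge1-o_p(1)$. Random sampling then gives $n_1^{-1}\sum_I\hat\omega_i^2\ge1-o_p(1)$. Thus $\check\sigma_n^{-1}=O_p(1)$.

Lyapunov's theorem, conditionally on $\mathcal F$, gives the normal limit, and the $o_p(n^{-1/2})$ term is absorbed into $\mathcal Z_n$. Finally, $M\ge(n+N)/2$. ∎

**Proof of Theorem 3.3.** *A mixture bound.* Choose $r_0$ so that the closed ball of radius $r_0$ about $\eta_0$ lies in $K$ and C6 applies on it. For a small constant $c_1$ put
$$\ell=\log(p/n),\qquad\epsilon_n^2=\frac{c_1\ell}n,\qquad s=q\Big\lfloor\frac{r_0}{2q\epsilon_n}\Big\rfloor,\qquad\nu=s\epsilon_n^2,\qquad h^2=\frac\ell{4(n+N)}.$$
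Then $s\epsilon_n\to r_0/2$, $\nu\asymp\sqrt{\ell/n}$ and $sh^2\to0$.

Let $g_0,g_1$ be laws on $[-1,1]$ with $g_0$ symmetric, $\varrho=dg_1/dg_0\le2$ and $\int(\varrho-1)^2dg_0\le h^2$. Take $t_0,z_1,\dots,z_s\in V$ with $|t_0|\le r_0/2$ and $|z_l|\le\epsilon_n$.

For a list $\mathsf S=(j_1,\dots,j_s)$ of distinct indices in $\{2,\dots,p\}$, define $\mathbb P_{\mathsf S}$ as follows. The nonconstant coordinates $X^{(j)}$ are independent, with law $g_1$ on $\mathsf S$ and $g_0$ elsewhere. Given $X$, the response has law $P_\eta$ with
$$\eta=\eta_0+t_0+\sum_lz_lX^{(j_l)}.$$
This model obeys C2, and its target is $\bar b_\tau^\top(\eta_0+t_0)$. The marginal law $\bar P$ of $Y$ does not depend on $\mathsf S$. Under the reference law $\mathbb P_0$, the nonconstant coordinates are i.i.d. $g_0$ and $Y\sim\bar P$ is independent of $X$.

We claim that the full data under a uniformly random $\mathsf S$ are within $o(1)$ in total variation of the data under $\mathbb P_0$.

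Let $L_{\mathsf S}=d\mathbb P_{\mathsf S}/d\mathbb P_0$ for one labeled observation, and let $\mathsf I=\mathsf S\cap\mathsf S'$. Integrating out the other coordinates gives $E_0L_{\mathsf S}L_{\mathsf S'}=E_0L_{\mathsf S,\mathsf I}L_{\mathsf S',\mathsf I}$, where $L_{\mathsf S,\mathsf I}$ is the likelihood ratio of $(X^{(\mathsf I)},Y)$. Joint convexity of $\chi^2$ and C6 give
$$E_0L_{\mathsf S,\mathsf I}^2\le E_0\Big[\prod_{j\in\mathsf I}\varrho(X^{(j)})^2\Big\{1+C\Big|\sum_{j_l\in\mathsf I}z_l(X^{(j_l)}-X'_l)\Big|^2\Big\}\Big],$$
with independent $X'_l\sim g_1$.

Both $g_1$ and the law proportional to $\varrho^2g_0$ have mean $O(h)$. Under these laws, the squared sum has mean at most $C\epsilon_n^2(|\mathsf I|+|\mathsf I|^2h^2)\le C'\epsilon_n^2|\mathsf I|$. By Cauchy–Schwarz,
$$E_0L_{\mathsf S}L_{\mathsf S'}\le\exp\{(h^2+C\epsilon_n^2)|\mathsf I|\}.$$
An unlabeled observation contributes at most $\exp(h^2|\mathsf I|)$. For small $c_1$, the divergence of the full mixture therefore satisfies
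$$1+\chi^2\le Ee^{\ell|\mathsf I|/2}\le\exp\{s^2e^{\ell/2}/(p-1)\}\le\exp(C\sqrt{n/p})\to1.$$
The second inequality compares a hypergeometric variable with a binomial one (Hoeffding, 1963, Theorem 4). This proves the claim.

If two mixtures are within $o(1)$ in total variation and each has a constant target, every estimator errs by half the gap with probability at least $1/2-o(1)$ under one of them. We now construct such pairs.

*(a)* Let $g(x)=2\cos^2(\pi x)$ on $[-1/2,1/2]$. Put $h'=h/(2\pi)$, $g_\pm=g(\cdot\mp h')$ and $g_0=(g_++g_-)/2$. For $g_1=g_\pm$,
$$\int(\varrho-1)^2dg_0\le\int(\sqrt{g_+}-\sqrt{g_-})^2\le4h'^2\int\{(\sqrt g)'\}^2=h^2.$$
Take $|z|=1$, $z_l=\epsilon_nz$ and $t_0=\mp s\epsilon_nh'z$. The two signs give the same $\bar P$, and hence the same reference law.

The coordinate variances exceed $0.03$ and $sh^2\to0$, so these models lie in $\mathcal P$ for large $n$. Their targets differ by $2s\epsilon_nh'|\bar b_\tau^\top z|\asymp h$.

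For the term $n^{-1/2}$, compare the constant indices $\eta_0$ and $\eta_0+c_2z/\sqrt n$ under a common design, using C6 with $c_2$ small.

*(b)* Let $g_0=g_1$ be uniform on $\{-1,1\}$. For smooth compactly supported $T$, differentiate $\int T\Lambda_t\,dP_{\eta_0}=\int T(Q_{\eta_0+t})$ at zero. Equations (3.3) and (A.4) then give
$$\nabla\Lambda_0[c]+\operatorname{tr}(B\nabla^2\Lambda_0)=0.\tag{A.6}$$
After rescaling $(c,B)$, the spectral theorem gives $B=B_+-B_-$, where $B_\pm=q^{-1}\sum_{l=1}^qz_l^\pm z_l^{\pm\top}$ with $z_l^\pm\in V$ and $|z_l^\pm|\le1$.

For the sign $\pm$, use each vector $\epsilon_nz_l^\pm$ exactly $s/q$ times. Take $t_0=\nu c/2$ for $+$ and $t_0=0$ for $-$. The random part of $\eta$ is symmetric, with covariance $\nu B_\pm$ and fourth moment $O(\nu^2)$.

Write $\bar\Lambda_\pm=d\bar P_\pm/dP_{\eta_0}$. Taylor's theorem and (A.6) give
$$\|\bar\Lambda_+-\bar\Lambda_-\|_{L^2}=O(\nu^2),\qquad\|\bar\Lambda_+-1\|_{L^2}=O(\nu).$$
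Splitting according to whether $\bar\Lambda_+\ge1/2$, we obtain
$$\int\big(\bar\Lambda_+^{1/2}-\bar\Lambda_-^{1/2}\big)^2dP_{\eta_0}\le C\nu^4+C\nu^2P_{\eta_0}(\bar\Lambda_+<1/2)^{1/2}=O(\nu^3)=o(1/n).$$
The two reference samples are thus within $o(1)$ in total variation. The targets differ by $\nu|\bar b_\tau^\top c|/2$.

*(c)* By Proposition 4.1(a) we may take $V=\mathbb R^2$. Use random signs as covariates, with $t_0=0$ and $z_l=\epsilon_n(1,0)^\top$. We compare the mixture with $\mathbb P_0$ itself.

Standardize $Y$ by the location and scale in $\eta_0$, which changes $\nu$ by a constant factor. Under $\mathbb P_0$ we then have $Y=Y_0+Y_1$, where $Y_0$ has the logistic density $f$ and $Y_1$ is independent and symmetric with variance $\nu$.

By symmetry, location zero solves the first score equation. With $\varphi(y)=\int_y^\infty tf(t)dt$, the equation for the scale $\sigma$ is $E\varphi(Y/\sigma)=E\varphi(Y_0)$. Its expansion is
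$$(\sigma-1)\int y^2f^2-\frac\nu4\int f^2+O\{(\sigma-1)^2+\nu^{3/2}\}=0.$$
It has a solution with $\sigma-1\asymp\nu$.

Since $X$ and $Y$ are independent, this location and scale together with zero slopes solve all the score equations. By convexity they give $\alpha^*$. Conditions C2–C4 hold for large $n$ by continuity. Finally, $\int F^{-1}J_\tau\ne0$ for $\tau\ne1/2$, because $J_\tau$ is strictly monotone. The targets therefore differ by order $\nu$. ∎

**Proof of Corollary 3.1.** Proposition 3.1 and Theorem 3.2 with $k=2$ show that (b) implies (a).

Conversely, Theorem 3.3(a) forces $n\log p=O(N)$. If $c\ne0$, then $\bar b_\tau^\top c\ne0$ for some $\tau$, since otherwise $c^\top b$ would be orthogonal to every polynomial. So a nonzero confounded direction contradicts (a), by Theorem 3.3(b). ∎

**Proof of Proposition 3.2.** The proof of Theorem 3.1 shows that $\phi_i-\phi_i^*$ and $(\hat\gamma-\gamma)^\top Z_i$ have empirical mean square $o_p(1)$ on $I$. Chebyshev's inequality for the averages of $(\phi_i^*-\gamma^\top Z_i)^2$ and $(\gamma^\top Z_i)^2$ gives the first claim.

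Given $\mathcal F$, the second estimator has mean $\check\sigma_n^2+o_p(1)$ and variance $O_p(1/n)$. ∎

**Proof of Proposition 4.1.** *(a)* For a location–scale basis with $\eta=(\mu,\sigma)^\top$, the score is $\int_{(y-\mu)/\sigma}^\infty(1,t)^\top f(t)dt$ minus a constant. In the Gaussian and logistic cases all its $\eta$-derivatives are bounded.

In these two families, the $\eta$-derivatives of the log density grow polynomially in $y$. The ratio of two densities with parameters near $\eta_0$ is at most $Cf_{\eta_0}^{-1/10}$, where $f_{\eta_0}$ is the density of $P_{\eta_0}$. Dominated convergence gives C6.

For a polynomial basis, $\psi(Q_\eta(u),\eta)$ is a polynomial in $u$ that does not depend on $\eta$. For $\eta$ near $K$, the derivative $Q_\eta'$ is bounded below on a fixed neighborhood of $[0,1]$. Multiply the polynomial by a smooth cutoff that is supported in this neighborhood and equals one on $[0,1]$. Evaluating at $u=Q_\eta^{-1}(y)$ and extending by zero gives $\psi^\circ$.

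*(b)* For the Gaussian basis, (3.3) holds with $c=(0,1)^\top$ and $B=\operatorname{diag}(-\sigma,0)$. Also $\bar b_\tau^\top c=\int F^{-1}J_\tau\ne0$.

For degree $D\ge3$, let $V$ correspond to the polynomials vanishing at $0$ and $1$. The laws $P_{\eta_0+t}$, for small $t\in V$, share a compact support. On it their densities are positive and jointly smooth in $(t,y)$, so C6 holds.

Take $A_c(u)=u^2(1-u)^2$. Its derivative is a cubic vanishing at both ends, so $c\in V$. Products of elements of $V$ span $u^2(1-u)^2$ times the polynomials of degree at most $2D-4$. This space contains $Q_{\eta_0}'A_c$, because $D-1\le2D-4$. Finally, $\bar b_\tau^\top c=-\int A_cJ_\tau'\ne0$.

*(c)* Suppose (3.3) holds with $c\ne0$, and let $\bar y$ be the mean of $F$. Since $A_c(1)=0$,
$$A(y):=A_c(F(y))=c_2\int_{-\infty}^y(t-\bar y)f(t)dt,\qquad c_2\ne0,$$
and this function never vanishes. Equation (3.3) reads $\sigma A=\Pi f$ for a polynomial $\Pi$ of degree at most two. So $\Pi$ has no real zero, and $A'/A=\sigma c_2(y-\bar y)/\Pi$.

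If $\Pi$ is quadratic, then $A$ and $f$ decay only polynomially, which contradicts the existence of all moments. If $\Pi$ is constant, then $f$ is Gaussian. Thus a non-Gaussian basis has no nonzero confounded direction, and Proposition 3.1 applies.

*(d)* Let $f(y)=1/\{4\cosh^2(y/2)\}$. On smooth compactly supported functions, consider the functionals
$$T\mapsto\int T^{(j)}(y)\,y^if(y)\,dy,\qquad1\le j\le k,\quad0\le i\le j.$$
A linear dependence among them would give $\sum_{j=1}^l(-1)^j(\Pi_jf)^{(j)}=0$ for polynomials $\Pi_j$ with $\Pi_l\ne0$. This identity extends to the complex plane.

The function $f$ has a double pole at every odd multiple of $\mathrm i\pi$. At such a pole where $\Pi_l$ does not vanish, the last term has a pole of order $l+2$ and the others have poles of lower order. This is a contradiction, so the functionals are independent.

Some $T$ therefore satisfies the derivative conditions in (3.2) at $\eta=(0,1)^\top$. The family $T_\eta(y)=\sigma T\{(y-\mu)/\sigma\}-\sigma\int Tf$ satisfies (3.2) on $K$. ∎

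**Proof of Corollary 4.1.** Here $\log(p/n)\asymp\log p$. For the first row, apply Theorem 3.2 with $k+1>2/\epsilon$ and Theorem 3.3(a). For the second, apply Theorem 3.2 with $k=1$ and Theorem 3.3(b). ∎

## References

Athey, S., Imbens, G., Wager, S., 2018. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80, 597–623.

Bondell, H., Reich, B., Wang, H., 2010. Noncrossing quantile regression curve estimation. *Biometrika* 97, 825–838.

Bonhomme, S., Jochmans, K., Weidner, M., 2024. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Chang, W., Kuchibhotla, A.K., 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

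Chetverikov, D., Liu, Y., Tsyvinski, A., 2022. Weighted-average quantile regression. arXiv:2203.03032.

Collier, O., Comminges, L., Tsybakov, A., 2017. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 923–958.

Daouia, A., Gijbels, I., Stupfler, G., 2019. Extremiles: a new perspective on asymmetric least squares. *J. Amer. Statist. Assoc.* 114, 1366–1381.

Daouia, A., Gijbels, I., Stupfler, G., 2022. Extremile regression. *J. Amer. Statist. Assoc.* 117, 1579–1586.

Frumento, P., Bottai, M., 2016. Parametric modeling of quantile regression coefficient functions. *Biometrics* 72, 74–84.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

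Jiang, R., Yu, K., Wang, J., 2025. Semi-supervised learning for linear extremile regression. arXiv:2507.01314.

Koltchinskii, V., Li, M., 2023. Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Ledoux, M., Talagrand, M., 1991. *Probability in Banach Spaces*. Springer.

Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M., 2024. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Mackey, L., Syrgkanis, V., Zadik, I., 2018. Orthogonal machine learning: power and limitations. *Proc. ICML*.

Oliveira, R.I., 2016. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 1175–1194.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Song, S., Lin, Y., Zhou, Y., 2024. A general M-estimation theory in semi-supervised framework. *J. Amer. Statist. Assoc.* 119, 1065–1075.

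Stefanski, L.A., 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

Sun, W., Wang, S., 2024. REMIRE: robust extremile regression in high dimensions. doi:10.21203/rs.3.rs-5161987/v1.

Szendrei, T., Bhattacharjee, A., Schaffer, M., 2024. Fused LASSO as non-crossing quantile regression. Preprint.

Xu, Z., Witten, D., Shojaie, A., 2025. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.
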